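# The Price of a Jackpot: Tight Bounds for Multi-Shot Economically Viable Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery takes $T$ random values from a source run by $n$ rational players, each of whom deposits one coin. In every draw, the tickets cover a public set containing at most a fraction $p$ of the outcomes. We determine how expensive the source can make it for a cartel to steal the jackpot. The cartel may hold its members' keys inside an ideal multi-party computation, so that none of them has evidence to report, and may enforce their silence through side contracts.

For $p=n^{-k}$ with integer $k$, constant seizable wealth per player, and $T$ at most a small constant times $n^k$, the optimal price of stealing with probability $1/2$ is $\Theta(n^2/T^{1/k})$. This can far exceed the total collateral. We also give the formula for general $p$. The price is attained by a source that reveals its outputs gradually and accepts bets on the unrevealed bits. A matching attack applies to every source that draws its randomness from the players, does not read the tickets, refunds deposits in honest runs, and makes honest play a Nash equilibrium.

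Our model has ideal cryptography and a ledger on which every call is public and none can be front-run. Players are risk-neutral, and each has, with probability $1/2$, one coin hidden from the cartel.

## 1 Introduction

### 1.1 Motivation and Goal

A smart contract cannot toss coins, so an on-chain lottery obtains its randomness from people who could profit by cheating. Yakira, Asayag, Grayevsky and Keidar [18] asked how much money may safely ride on such randomness when all of these people are selfish. They called the goal *economically viable randomness* (EVR). Their source protects a value of $n/3$ with $n$ one-coin deposits. It relies on *informing*: whoever learns the secret early can present it to the contract and collect the deposits.

Their work leaves three issues open.

- **Collateral.** The protected jackpot is smaller than the total deposit. A large lottery would want it to be much larger.
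- **Collusion without evidence.** A coalition can compute a winning ticket by multi-party computation (MPC), and then nobody learns the secret. In [18], the application must make this computation impractically slow. Later deterrents also need some colluder to obtain a proof or information about the secret [3, 8, 9, 11].
- **Repetition.** A real source serves many draws from one set of deposits. Such a source is defined and implemented in [18], but the game analyzed there has a single draw.

We address the three together. Our goal is to find the largest cost that a multi-shot source can impose on a thief who has ideal MPC and side contracts.

### 1.2 Contributions

**The price of theft.** In Sections 2 and 3 we define $\mathrm{price}(q)$, the least cost at which a cartel wins the jackpot with probability $q$, against the best source. Each player has $e$ external coins that side contracts can seize, in addition to her deposit. Write $z_+=\max(z,0)$ and

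$$
G=\max_{k=1,2,\dots}\ \frac{\min\{n,\;p^{-1/k}\}}{T^{1/k}} .
$$

**Theorem 1.** *In the model of Sections 2 and 3, for all $n\ge2$ and $pT<q\le 1/2$,*

$$
\frac n2\Big(\frac{qG}{256}-e-2\Big)_+\ \le\ \mathrm{price}(q)\ \le\ n\,\big(380\,qG-e\big)_+ .
$$

*In particular, $\mathrm{price}(q)=\Theta(nqG)$, with absolute constants, whenever $qG\ge512(e+2)$.*

For $q=1/2$ and $G\ge1024(e+2)$, this gives the following prices.

| Winning probability per draw | Price |
|---|---|
| $p\ge 1/n$ | $\Theta\big(n/(pT)\big)$ |
| $p=n^{-k}$, with $k$ a positive integer | $\Theta\big(n^2/T^{1/k}\big)$ |
| $p\le n^{-k}$ and $T\le2^k$, with $k$ a positive integer | $\Theta(n^2)$ |

**A source with superlinear security.** A cartel member who knows nothing about the secret still knows that a theft is planned. The source of Section 4 lets her profit from this knowledge. It reveals each output bit by bit, and between bits anybody may stake a coin on a guess about the remainder. A correct guess stops the source and wins a quarter of the deposits.

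She has only one coin, and she does not know which draw will be stolen. In Section 5 we give a betting rule whose expected reward is $\Omega(G)$ on *every* execution that would otherwise pay the jackpot. The cartel must outbid this rule for $\Omega(n)$ members separately.

**An attack on every source.** In Section 6 we show that no source in the model does better. The cartel hides the theft among staged near misses. We construct a distribution of near misses that works however the source releases information.

**The role of rounds.** If each output is revealed in $k$ rounds, theft with probability $1/2$ costs $O(n^2/T^{1/k}+n)$. For one-round sources, including the idealized multi-shot source of [18], it is free once $T\ge n$ and $e\ge8$. By comparison, with $T=n$, $p=n^{-4}$ and constant $e$, our source costs $\Theta(n^{7/4})$ to rob.

The superlinear guarantee concerns stealing. Making our source abort costs $\Theta(n)$, the same order as in [18].

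## 2 Model

### 2.1 Ledger and Cryptography

We use a discrete-time version of the blockchain abstraction of [18]. In each tick, users submit calls to a deterministic contract, and the calls are appended to a public log. A user sees all earlier ticks but not the other calls of the current tick. Calls within a tick are ordered by an arbitrary fixed rule. The contract's state depends only on these public calls and the clock. It may burn coins but cannot create them.

Cryptography is ideal. A protocol may use a trusted deterministic functionality that communicates privately with the players and posts to the log. Computation is free.

### 2.2 Players

There are $n\ge2$ risk-neutral players. Each deposits one coin and owns $e\ge0$ external coins. Side contracts can seize all $e+1$ of these coins. A player's payoff is her net change in wealth, measured from before the deposit.

Independently with probability $1/2$, each player also has a *pocket coin*. Only she knows whether she has it. She may keep it in a fresh account, whose contents no side contract can seize.

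This plays the role of the informant's fresh account in [18]. Some such assumption is needed, since a cartel that verifiably holds all of a member's keys and money has nothing to fear from her. We allow a cartel to pay members to surrender their pocket coins, but a member can always pretend to have none.

## 3 Problem Definition: The Price of Theft

### 3.1 Multi-Shot Sources

A *source* consists of a contract, an optional functionality, and an honest program for each player. All of its randomness comes from the players' finite private seeds. Its executions have bounded length. The contract has no initial funds other than the deposits, and honest programs pay it nothing further.

The source produces outputs $x_1,\dots,x_T\in\{0,1\}^L$. Draw $t$ begins at a *cut-off*, a moment between two ticks that is determined by the log and follows the publication of $x_{t-1}$. At the cut-off, a *target* $A_t\subseteq\{0,1\}^L$ of density at most $p$ is announced. It is the set of outcomes on which some ticket wins. We take $0<p<1$ to be a multiple of $2^{-L}$. An execution is a *hit* if some published $x_t$ lies in $A_t$.

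As in [18], the source is a service that is independent of the application. It does not read the targets, and "the log" means the source's log without them. Users do see the targets and may use them in their calls.

An *undisturbed run* is one in which all players run their honest programs and no other calls are made.

**Definition 1 (Sound source).** A source is *sound* if it satisfies the following conditions.

- **S1.** In an undisturbed run, all outputs are published, all deposits are refunded, and each $x_t$ is uniform conditional on the log at its cut-off.
- **S2.** With no application and no side contracts, running the honest programs and making no other calls is a Nash equilibrium.

### 3.2 Cartels

A *cartel* consists of a set $C$ of players, a *mediator*, and a strategy for each member. The mediator is a randomized program that is fixed in advance and known to the members. It has the following powers.

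- It operates the members' registered accounts from the start, including the choice of their seeds.
- It has unlimited funds and may make calls of its own.
- It chooses every target, using all that it knows.
- It exchanges private messages with the members.
- At the end, it makes transfers that may depend on anything it has seen, subject to the limits of Section 2.2.

Members remain free to use their pocket coins. Players outside $C$ run their honest programs, and nobody else makes calls.

Let $U_i$ be member $i$'s expected payoff. The cartel is *stable* if the members' strategies form a Bayesian Nash equilibrium and $U_i\ge0$ for all $i\in C$. Thus a cartel has to withstand only unilateral defections, and it may choose the equilibrium it likes best.

The cartel's *success* is the probability of a hit. Its *cost* is the mediator's expected net outlay, excluding the jackpot and ticket prices. A share of the loot promised to a member is part of the cost. Its *loss* is the expected amount that the mediator and members pay into the contract, including deposits, minus what they receive from it. Since coins are not created,

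$$
\mathrm{cost}\ \ge\ \mathrm{loss}+\sum_{i\in C}U_i. \tag{1}
$$

**Definition 2 (Price).** For fixed $n,e,L,p,T$, $\mathrm{price}(q)$ is the supremum, over sound sources, of the infimum cost of a stable cartel with success at least $q$.

## 4 A Gradually Revealing Source

We describe the functionality in Section 4.1, build our source $\mathcal H$ in Section 4.2, and explain its design in Section 4.3.

### 4.1 Background – Threshold Commitments

We use an ideal threshold commitment $\mathcal F$. At setup, every player privately submits an element of the group $\{0,1\}^L\times\mathbb Z_n$ for each draw. Missing submissions count as zero. The sum for draw $t$ is its *secret* $(x_t,y_t)$. The auxiliary value $y_t$ is never output.

At the request of more than $n/2$ players, $\mathcal F$ does any of the following:

- It posts the next bit of $x_t$.
- It *refutes* a set $B$ by posting that $(x_t,y_t)\notin B$, provided this is true.
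- It privately discloses all secrets to the requesters.

Honest players never request the last operation. It models the fact that a majority can reconstruct the secrets unnoticed.

### 4.2 The Source $\mathcal H$

**The commit phase.** The players deposit their coins and submit uniform values to $\mathcal F$. This happens once, before the first cut-off.

**The reveal phase.** After each cut-off, the contract runs Algorithm 1. For a string $v$, let $Q(v)$ be the set of $L$-bit strings with prefix $v$. When $v$ is the revealed prefix of $x_t$, a *guess* is a call that pays one coin and names a set

$$
B\subseteq Q(v)\times\mathbb Z_n\qquad\text{with}\qquad |B|\le|Q(v)|.
$$

The guess is *right* if $(x_t,y_t)\in B$. Any account may guess. The fee of an accepted guess is burned, and other fees are returned. Honest players request exactly the refutations and bits that the contract asks for.

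**Algorithm 1: Draw $t$ of $\mathcal H$**

```
v ← empty string
while |v| < L:                                  (one stage)
    for i = 0, 1, 2, ...:                       (window i)
        wait up to 2(i+1)(i+2) ticks for a guess
        if none arrives: leave the for-loop
        accept the first guess B and close the window
        if B is not refuted in the next tick:
            pay n/4 to the guesser and abort
        if n guesses have been accepted since setup: abort
    if the next bit is not posted in the next tick: abort
    append that bit to v
publish x_t = v
```

**The final and abort phases.** After draw $T$, the deposits are refunded. An abort ends the service and burns whatever the contract still holds. In an undisturbed run, each draw takes $5L$ ticks.

### 4.3 $\mathcal H$'s Design Rationale

A guess covers at most a fraction $1/n$ of the secrets that extend $v$, and it pays $n/4$. It is therefore a bad bet unless the guesser suspects that the target was chosen with knowledge of the secret.

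Gradual release helps her decide when to bet. If outputs appeared all at once, she would have to pick the stolen draw out of $T$. Suppose instead that they appear bit by bit, and that $p=n^{-k}$. The apparent chance of a winning ticket must climb through $n^{-k},n^{-k+1},\dots,1$. At most $T$ draws start the climb, and one completes it. So at some level, a fraction of at least $T^{-1/k}$ of the draws advance, although the fair probability is about $1/n$.

Guesses are refuted one at a time because a majority can refuse to reveal the secret. If many guesses were pending at such a refusal, the contract could not tell the informant's guess from wrong ones planted by the cartel. In $\mathcal H$ there is only one pending guess, and refusal pays its author.

Finally, the cartel might occupy the windows with its own guesses. The growing window lengths let an informant who picks her moment at random get through with constant probability.

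## 5 Game-Theoretic Analysis

We first bound the gain from attacking the deposits. The next lemma is proven in Appendix A.

**Lemma 1.** *Every cartel against $\mathcal H$, stable or not, has $\mathrm{loss}\ge\frac n8\Pr[\mathrm{abort}]$.*

Any joint deviation by a set of players can be carried out by a mediator. So, without an application, no coalition can raise its total expected payoff above zero. This gives S2, and S1 is immediate. Hence $\mathcal H$ is sound.

**Lemma 2.** *A cartel against $\mathcal H$ with at most $n/2$ members has success at most $pT$.*

*Proof.* Some player is honest, so the secrets are independent and uniform. Until cut-off $t$, no majority makes a request that concerns $x_t$. Thus $x_t$ is independent of $A_t$, and a union bound applies. ∎

The central lemma, proven in Appendix A, gives the informant's strategy. It requires no knowledge of how the cartel behaves.

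**Lemma 3.** *Suppose that $pT\le1$ and $G\ge2$. There is a strategy for an account holding one coin that reads only the log and the targets, guesses at most once, and has the following property. For any behavior of everybody else, its expected reward is at least $G/64$ times the probability of a hit when the account stays idle.*

**Theorem 2.** *Every stable cartel against $\mathcal H$ has cost at least $\frac n8\Pr[\mathrm{abort}]$. If its success is $q>pT$, its cost is also at least*

$$
\frac n2\Big(\frac{qG}{256}-e-2\Big)_+ .
$$

*Proof.* The first claim follows from (1), Lemma 1 and $U_i\ge0$. In particular the cost is nonnegative, so for the second claim we may assume $G\ge2$. By Lemma 2, $m=|C|>n/2$.

Call a member *poor* if she has no pocket coin. A poor member's payoff is at least $-(e+1)$. A member $i$ who has the coin can behave exactly as she would if she were poor, while running the strategy of Lemma 3 from a fresh account. This gives her an expected payoff of at least

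$$
\frac G{64}\Pr[\mathrm{hit}\mid i\text{ is poor}]-(e+2).
$$

By stability, her equilibrium payoff is no smaller. Averaging over her two types gives

$$
U_i\ \ge\ \frac G{64}\Pr[\mathrm{hit}\text{ and }i\text{ is poor}]-e-\frac32 .
$$

Let $K$ be the number of poor members. It is binomial with parameters $m$ and $1/2$, so Chebyshev's inequality gives $\Pr[K<m/4]\le4/m$. Therefore

$$
\sum_{i\in C}\Pr[\mathrm{hit}\text{ and }i\text{ is poor}]
=\mathbb E[K\,\mathbf 1_{\mathrm{hit}}]\ \ge\ \frac m4\Big(q-\frac4m\Big)=\frac{mq}4-1 .
$$

Since $G/64\le n/64\le m/2$, we get $\sum_{i\in C} U_i\ge m(qG/256-e-2)$. The claim follows from (1) and Lemma 1. ∎

## 6 An Attack on Every Multi-Shot Source

Fix a sound source. The attacking cartel contains all players. Its mediator samples their seeds honestly and runs their honest programs, so it knows the whole undisturbed run in advance. It cheats only in its choice of targets.

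### 6.1 Preliminaries – Riggings

Fix a set $A$ of density $p$. The targets will be translates $A\oplus\theta$. We write $\operatorname{avg}_\theta$ for the average over $\theta\in\{0,1\}^L$.

Consider draw $t$ of the undisturbed run, and condition on the log at its cut-off. Let $\mathcal L_s$, for $0\le s\le S$, be the log $s$ ticks later, stopped at the publication of $x_t$. Here $S$ bounds the length of the draw. Put

$$
\pi_s(\theta)=\Pr[x_t\in A\oplus\theta\mid\mathcal L_s].
$$

For each $\theta$, this is a martingale with $\pi_0=p$ and $\pi_S\in\{0,1\}$. Every string lies in a fraction $p$ of the translates, so

$$
\operatorname{avg}_\theta\pi_s(\theta)=p\qquad\text{for every }s\text{ and every log.} \tag{2}
$$

**Definition 3 (Rigging).** A *$(\Lambda,\delta)$-rigging* is a family of positive random variables $\varphi(\theta)$, determined by $\mathcal L_S$, such that $\operatorname{avg}_\theta\varphi(\theta)=1$ always and, writing $\varphi_s=\mathbb E[\varphi\mid\mathcal L_s]$,

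$$
\mathbb E\big[(\varphi(\theta)-\Lambda\varphi_s(\theta))_+\ \big|\ \mathcal L_s\big]\le\delta\,\varphi_s(\theta)\qquad\text{for all }s,\theta .
$$

Its *yield* is $\mathbb E\operatorname{avg}_\theta[\varphi(\theta)\pi_S(\theta)]$.

The mediator chooses $\theta$ with probability $2^{-L}\varphi(\theta)$, and the yield is its chance of winning the draw. The inequality says that, at every moment, knowing $\theta$ multiplies the probability of a future event by at most $\Lambda$, up to an additive $\delta$. The next lemma, proven in Appendix A, turns this into a bound on the necessary bribes.

**Lemma 4.** *Suppose that every draw, for every log at its cut-off, has a $(\Lambda,\delta)$-rigging of yield at least $\eta$, where $(1-\eta)^T\le1/2$. Let $h\ge2\Lambda+(n+1)\delta$ and $q\le1/2$. Then some stable cartel has success at least $q$ and cost $n(2qh-e)_+$.*

A first example is the *plain rigging* $\varphi=\frac12+\frac{\pi_S}{2p}$. Its yield is at least $1/2$, and $1/2\le\varphi\le1/p$. It is therefore a $(2/p,0)$-rigging. Like every rigging, it is also a $(0,1)$-rigging. So Lemma 4 always applies with

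$$
h=\min\{4/p,\ n+1\}. \tag{3}
$$

### 6.2 The Attack

Near misses are easiest to see when there are few rounds. A source *reveals in $k$ rounds* if, in each draw of an undisturbed run, the conditional law of $x_t$ given the log changes only in $k$ prescribed ticks.

**Proposition 1.** *Against a sound source that reveals in $k$ rounds, some stable cartel has success at least $1/2$ and cost at most $n\,(6nT^{-1/k}+2-e)_+$.*

*Proof.* Let $\rho=(2/T)^{1/k}\le2T^{-1/k}$. If $\rho>1/2$, then $n+1\le6nT^{-1/k}$, and (3) suffices. Otherwise, let $\pi^{(j)}$ be the value of $\pi$ after $j$ rounds, and take

$$
\varphi=\frac{\sum_{j=0}^k\rho^j\pi^{(j)}}{p\sum_{j=0}^k\rho^j}.
$$

Its average over $\theta$ is $1$ by (2). After $j$ rounds, the terms up to $j$ are known and sum to at most $\varphi_s$. The later terms have total conditional expectation at most $2\rho$ times term $j$. Thus $\varphi$ is a $(1,2\rho)$-rigging. Its yield is at least $\rho^k/2=1/T$. Apply Lemma 4 with $q=1/2$ and $h=2+6nT^{-1/k}$. ∎

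A general source may use arbitrarily many rounds and mix slow disclosure with sudden jumps. The following lemma, proven in Appendix A, handles all such sources.

**Lemma 5.** *Let $J=\lfloor\log_n(1/p)\rfloor$ and $2\le g\le n/2$. Every draw of a sound source, for every log at its cut-off, has an $(8g,\,2g/n)$-rigging of yield at least*

$$
\tfrac1{14}\min\{(g/n)^J,\ p\,g^{J+1}\}.
$$

**Theorem 3.** *Let $pT\le1$ and $q\le1/2$. Against every sound source, some stable cartel has success at least $q$ and cost at most $n(380\,qG-e)_+$.*

*Proof.* We show that Lemma 4 applies with $h=190G$.

If $T<10$ or $G>n/20$, then $G\ge\min\{n,1/p\}/20$. In that case (3) is at most $80G$, and we are done.

Otherwise set $g=10G\le n/2$. Since $p^{-1/(J+1)}<n$, the term $k=J+1$ in the definition of $G$ gives $G\ge(pT)^{-1/(J+1)}\ge1$. Hence $g\ge2$ and $pg^{J+1}\ge10/T$. If $J\ge1$, the term $k=J$ gives $G\ge nT^{-1/J}$, and so $(g/n)^J\ge10/T$. For $J=0$, this last inequality holds because $T\ge10$.

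Lemma 5 therefore gives yield at least $\eta=5/(7T)$, and $(1-\eta)^T\le\exp(-5/7)<1/2$. Finally, $16g+(n+1)\,2g/n\le19g=190G$. ∎

Theorems 2 and 3 together prove Theorem 1. They also determine the size of jackpot that can be protected. Say that a cartel *pays for itself* if its cost is at most its success times $P$, where $P$ is a jackpot paid once, at the first hit.

**Corollary 1.** *Let $pT\le1$.*

1. *If $P\le nG/1024$, every stable cartel against $\mathcal H$ that pays for itself has success at most $512(e+2)/G$.*
2. *If $P\ge380\,nG$, every sound source admits a stable cartel that pays for itself and has success at least $1/2$.*
3. *Every sound source admits a stable cartel of cost zero and success at least $\min\{1/2,\ e/(380G)\}$.*

*Proof.* Items 2 and 3 follow from Theorem 3. For item 1, suppose that the success $q$ exceeds $512(e+2)/G$. Since $G\le1/(pT)$, we have $q>pT$. By Theorem 2, the cost exceeds $nqG/1024\ge qP$. ∎

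## 7 Practical Considerations

Our bounds are asymptotic, and the constants are not optimized. Several further gaps separate the model from a deployment.

**Realizing $\mathcal F$.** The natural implementation uses verifiable secret sharing, public commitments, and jointly computed zero-knowledge proofs for refutations. Posted statements must remain sound even if all players collude. Undisturbed runs need no refutations. We do not analyze an implementation, and we make no claim about the running time of the attack.

**Front-running and covert calls.** Theorem 2 needs the cartel to be unable to react to a guess before it is logged. Theorem 3 needs the cartel to see a call once it is logged. Calls disguised as unrelated traffic, such as submarine commitments [5], lie outside the model and might permit a higher price.

**Public targets.** The informant must see which outcomes win. If targets are hidden, a mediator holding all the keys can choose a winning one while the members see an ordinary honest run.

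**Cancellation.** A party that benefits from voiding a draw faces only a linear price, and it can aim its guesses at outcomes it dislikes. An application must therefore still keep the gain from an abort at $O(n)$, as under the fallback profit bound of [18]. In any source, a mediator can silence all honest programs by reimbursing $n$ deposits.

## 8 Related Work

**Informing and whistleblowing.** The economic setting, the service interface, and rewards funded by collective punishment come from [18]. That work proves coalition-proofness in a game without MPC, and it tolerates wealth up to $n/3$ per player. Our cartels can use MPC and randomize. Against them, Corollary 1 shows that a residual success probability growing with $e$ is unavoidable.

Secret sharing with snitching [3, 8] ensures that some colluder obtains a proof of collusion, assuming that certain computations cannot be distributed. Gong et al. [9] deter parties from recovering even part of a shared secret. Kelkar et al. [11] study proof-based whistleblowing against colluders who penalize defectors through contracts, and show that unconditional security is then impossible. Our informant needs neither a proof nor private information about the secret.

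**Bets as a deterrent.** Betting against leaked or manipulated randomness is an existing idea. Buterin [6] proposed it against early revelation of committed values, and Kraft [12] against block withholding. Our contribution is a mechanism whose deterrent is superlinear in the collateral over many draws, together with a proof of its optimality.

**Superlinear staking.** Chainlink 2.0 [4] observed that a briber pays quadratically if every node could claim the whole pool. Mouallem et al. [15] prove a tight $\Theta(n^2)$ bound for alerting. Their alerts can be validated, and they come from registered nodes. We use the same multiplication of bribes where no alert can be validated and the cartel operates the registered accounts.

**Economic analyses of related services.** Lin et al. [13] compute the penalty that deters a leak spanning several rounds, taking the coalition's exposure to penalties as given. Shang and Chen [17] study the economic security of beacons based on delay functions.

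**Related techniques.** Gradual release [2] and hiding the decisive round [10, 14] are classical tools for fairness. Here the source uses the first and the attacker uses the second. Our mediator follows Myerson [16]. The use of a single threat for all draws resembles the reusable punishments of Abreu, Milgrom and Pearce [1]. Lemma 5 mixes stopped martingales, as do the insurance strategies of Dawid et al. [7], and it handles jumps through a stopped Doob decomposition.

## 9 Conclusion

In our model, $n$ one-coin deposits can protect a jackpot of order $nG$ against theft by a cartel with ideal MPC and side contracts, up to a success probability of $O((e+1)/G)$. No sound source protects a jackpot of larger order. For long odds, the protected amount is quadratic in $n$, and sustaining it over many draws requires gradual release. It remains open to determine the price on ledgers with front-running or covert calls, and for sources tailored to the application.

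## A Formal Proofs

**Lemma 1 (restated).** *Every cartel against $\mathcal H$ has $\mathrm{loss}\ge\frac n8\Pr[\mathrm{abort}]$.*

*Proof.* Suppose first that $|C|\ge n/2$. Without an abort, the cartel receives only its deposits. With an abort, it forfeits at least $n/2$ deposits and receives at most $n/4$. The claim follows.

Now let $|C|<n/2$. The honest majority posts every bit and refutes every wrong guess. An abort is therefore caused by a right guess, with some probability $\alpha$, or by $n$ refuted guesses, with some probability $\beta$. Let $F$ be the expected total fee. Clearly $F\ge n\beta$. We show that $F\ge n\alpha/2$.

Fix the members' types and all of the cartel's randomness. The secrets remain independent and uniform. Consider a *shadow run*, in which every guess is declared refuted whether or not it is right. Extend the cartel's strategy arbitrarily to logs that cannot really occur. The shadow run agrees with the real one up to and including the first right guess. Its log is determined by the bits revealed so far. So, conditional on that log, the secrets are uniform subject to those bits.

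Let $\nu$ be the probability, given the shadow log so far, that some guess accepted so far is right. Let $\Phi(\nu)=\nu-\nu^2/2$, which is increasing and concave on $[0,1]$. Two kinds of step change $\nu$.

- Revealing a bit preserves $\nu$ in conditional expectation. By concavity, it does not increase $\mathbb E\,\Phi(\nu)$.
- Accepting a guess increases $\nu$ by at most $1/n$, and hence $\Phi(\nu)$ by at most $(1-\nu)/n$. The real run pays for this guess exactly when no earlier guess was right, which has conditional probability $1-\nu$.

Initially $\nu=0$. Summing over the steps gives $\mathbb E\,\Phi(\nu_{\rm end})\le F/n$. Since $\Phi(\nu)\ge\nu/2$ and $\mathbb E\,\nu_{\rm end}=\alpha$, we obtain $F\ge n\alpha/2$. Consequently,

$$
\mathrm{loss}\ \ge\ F-\frac{n\alpha}4\ \ge\ \frac34\cdot\frac{n\alpha}2+\frac14\cdot n\beta-\frac{n\alpha}4\ \ge\ \frac n8(\alpha+\beta). \qquad ∎
$$

**Lemma 3 (restated).** *If $pT\le1$ and $G\ge2$, there is a one-guess strategy, using only public information, whose expected reward is at least $G/64$ times the probability of a hit when it stays idle.*

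*Proof.* As $pT\le1$, the terms defining $G$ are nonincreasing once $p^{-1/k}\le n$, so the maximum is attained at some $k$. Since $G\ge2$, this $k$ satisfies $p^{-1/k}\ge2$.

*Levels.* In draw $t$, let $d(v)$ be the density of $A_t$ in $Q(v)$. Put $\ell_j=p^{1-j/k}$ for $0\le j\le k$. Level $0$ is reached at the empty prefix. Level $j\ge1$ is reached at the first revealed prefix $v$ with $d(v)\ge\ell_j$.

One bit at most doubles the density, and the empty prefix has density at most $p$. So at the prefix $v$ where a level $j<k$ is reached,

$$
d(v)<2\ell_j\le\ell_{j+1}\le1 .
$$

Different levels are thus reached at different prefixes. Also $|v|<L$, because either $v$ is empty or $0<d(v)<1$. Hence a stage begins at $v$. We call this stage an *opportunity of level $j$*, and give it weight $T^{j/k-1}$.

*The strategy.* The informant makes three independent random choices.

1. She picks $u$ uniformly in $[0,2)$. As opportunities occur, she lays them along $[0,\infty)$ as consecutive half-open intervals, with lengths equal to their weights. She selects the opportunity whose interval contains $u$, if there is one.
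2. Suppose it has level $j$ and prefix $v$. Let $E$ consist of the strings in $Q(v)$ that have a prefix $v'$ extending $v$ with $d(v')\ge\ell_{j+1}$. She picks a uniformly random set $Y\subseteq\mathbb Z_n$ of size $\mu=\min\{n,\lfloor p^{-1/k}/2\rfloor\}$. Her guess is $B=E\times Y$.
3. For each window $i$ of this stage, she picks one of its $2(i+1)(i+2)$ possible ticks uniformly. She submits $B$ at the first picked tick that arrives while its window is still open.

The set $E$ is a disjoint union of sets $Q(v')$, in each of which $A_t$ has density at least $\ell_{j+1}$. Hence $\ell_{j+1}|E|\le2\ell_j|Q(v)|$, that is, $|E|\le2p^{1/k}|Q(v)|$. It follows that $|B|\le|Q(v)|$, so the guess is valid. Note also that $\mu\ge\frac14\min\{n,p^{-1/k}\}$.

Fix all randomness except these three choices. Let $R$ be the execution in which she stays idle, and suppose that $R$ is a hit. The actual execution agrees with $R$ before the tick in which she guesses, and the other calls of that tick are also as in $R$. It suffices to show that her expected reward is at least $G/64$.

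*Selecting a good opportunity.* Call an opportunity of level $j$ *good* if, in $R$, the same draw later reaches level $j+1$. We claim that good intervals cover length at least $T^{-1/k}$ within $[0,2)$.

Suppose that all opportunities in $R$ have total weight at most $2$. The winning draw reaches level $k$, so its opportunity of level $k-1$ is good. Its weight is $T^{-1/k}$, as required.

Otherwise, the intervals that start before $2$ have total weight at least $2$. Those of level $0$ contribute at most $T\cdot T^{-1}=1$, so those of positive level contribute at least $1$. Each of the latter has a predecessor, one level lower, in the same draw. This predecessor is good, lies entirely within $[0,2)$, and has $T^{-1/k}$ times its weight. Distinct opportunities have distinct predecessors, which proves the claim.

She therefore selects a good opportunity with probability at least $T^{-1/k}/2$.

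*Collecting the reward.* Condition on a good selection. In $R$, this stage is completed, so its last window runs in full. She therefore does submit her guess. It can be rejected only if her tick is the one in which, in $R$, that window accepts another guess. The probability of this is at most

$$
\sum_{i\ge0}\frac1{2(i+1)(i+2)}=\frac12 .
$$

Because the opportunity is good, $x_t\in E$. Independently of her timing, $y_t\in Y$ with probability $\mu/n$. The secret was fixed at setup, and $\mathcal F$ never refutes a right guess. So an accepted right guess earns $n/4$, however the others respond. Her expected reward is at least

$$
\frac{T^{-1/k}}2\cdot\frac12\cdot\frac\mu n\cdot\frac n4\ \ge\ \frac{\min\{n,p^{-1/k}\}}{64\,T^{1/k}}=\frac G{64}. \qquad ∎
$$

**Lemma 4 (restated).** *Given $(\Lambda,\delta)$-riggings of yield at least $\eta$, with $(1-\eta)^T\le1/2$, and given $h\ge2\Lambda+(n+1)\delta$ and $q\le1/2$, some stable cartel has success at least $q$ and cost $n(2qh-e)_+$.*

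*Proof.* All players join. They are told to leave their pocket coins unused, and the mediator ignores their messages. It samples the seeds $r$ honestly, keeps them private, and always runs the honest programs. Call any other call *foreign*.

With probability $2q$ the mediator is *active*, and it tells the members whether it is. At cut-off $t$, it announces $\theta_t$ and the target $A\oplus\theta_t$. If it is active and no foreign call has appeared, it samples $\theta_t$ with probabilities $2^{-L}\varphi(\theta)$. Here $\varphi$ is the draw's rigging, evaluated on the undisturbed run with seeds $r$. Otherwise it samples $\theta_t$ uniformly.

If a foreign call ever appears, the mediator seizes all $e+1$ seizable coins of every member. If none appears, it leaves each member with payoff

$$
-e+h\cdot\mathbf 1_{\rm active}+(e-2qh)_+ .
$$

Thus $U_i=(2qh-e)_+\ge0$. The deposits are refunded by S1, so the cost is $n(2qh-e)_+$.

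*The members' beliefs.* Suppose that the mediator is active. Consider a history with no foreign call, consisting of $\theta_1,\dots,\theta_t$ and the log up to step $s$ of draw $t$. The riggings of earlier draws are determined by this log. By Bayes' rule, the law of $r$ given the history therefore has density

$$
\varphi(\theta_t)/\varphi_s(\theta_t) \tag{4}
$$

with respect to its law given the log alone. Before the first draw, between draws, or when the mediator is inactive, the density is $1$.

*Success.* Just before each target is announced, the density is $1$. An active mediator thus wins each draw with conditional probability at least $\eta$, whatever happened earlier. The success is at least $2q\,(1-(1-\eta)^T)\ge q$.

*Stability.* Consider a member with a pocket coin. We may take her deviation to be deterministic. Fix a history after which she makes her first call. All later targets are then uniform translates, independent of $r$. Let $\gamma$ be her final pocket wealth. The contract holds only the deposits and her own payments, so $0\le\gamma\le n+1$.

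Let $\mathbb E_0$ denote expectation when $r$ is conditioned on the log alone. We claim that $\mathbb E_0\gamma\le2$. Indeed, a player in the game of S2 could run her honest program, wait for this log to occur, and then copy the deviation, making up the targets herself. Conditional on that log, her expected gain would be at least $\mathbb E_0\gamma-2$, as she risks only her pocket coin and her deposit. By S2, this is not positive.

If the density is given by (4), Definition 3 bounds her actual expected pocket wealth by

$$
\mathbb E_0\Big[\frac{\varphi}{\varphi_s}\,\gamma\Big]\ \le\ \Lambda\,\mathbb E_0\gamma+(n+1)\,\mathbb E_0\Big(\frac\varphi{\varphi_s}-\Lambda\Big)_+\ \le\ 2\Lambda+(n+1)\delta\ \le\ h .
$$

If the density is $1$, the bound is $2$. In either case, her expected pocket gain is at most $1+h\cdot\mathbf 1_{\rm active}$. Her call makes her forfeit at least this amount. So no deviation is profitable. ∎

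The proof of Lemma 5 needs a way to cap a martingale that may jump far past the cap.

**Lemma 6.** *Let $(\pi_s)_{s\le S}$ be a nonnegative martingale with $\pi_0=p$. There are martingales $M^\lambda$, one for each $\lambda>p$, that start at $p$ and satisfy:*

1. *$\min\{\pi_s,\lambda\}\le M^\lambda_s\le2\lambda$.*
2. *$M^\lambda_s-M^\lambda_{s-1}\le\pi_s$.*
3. *If $M^\lambda_s<\lambda$ and $\lambda'\ge\lambda$, then $M^{\lambda'}_s\le M^\lambda_s$.*

*Proof.* If $M^\lambda_{s-1}\ge\lambda$, we say that the process is frozen, and set $M^\lambda_s=M^\lambda_{s-1}$. Otherwise set

$$
M^\lambda_s=M^\lambda_{s-1}+\min\{\pi_s,\lambda\}-\mathbb E\big[\min\{\pi_s,\lambda\}\mid\mathcal L_{s-1}\big].
$$

This is a martingale. Item 2 and the upper bound in item 1 are immediate. By Jensen's inequality and induction, the subtracted term is at most $\min\{\pi_{s-1},\lambda\}\le M^\lambda_{s-1}$. This gives the lower bound in item 1 for an unfrozen step, and it is trivial for a frozen one.

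For item 3, suppose that $M_s^\lambda<\lambda$. Then $M^\lambda_u<\lambda$ for all $u\le s$, and so $\pi_u<\lambda$ for all $u\le s$ by item 1. We induct on $u$. If $M^{\lambda'}_{u-1}\le M^\lambda_{u-1}$, then neither process is frozen at step $u$. Both add $\pi_u$, and $M^{\lambda'}$ subtracts at least as much as $M^\lambda$. ∎

**Lemma 5 (restated).** *For $J=\lfloor\log_n(1/p)\rfloor$ and $2\le g\le n/2$, every draw has an $(8g,2g/n)$-rigging of yield at least $\frac1{14}\min\{(g/n)^J,pg^{J+1}\}$.*

*Proof.* Put $\rho=g/n\le1/2$ and $\lambda_j=pgn^j$ for $0\le j\le J$. Then

$$
\rho^j\lambda_j/p=g^{j+1}. \tag{5}
$$

For each $\theta$, let $M^j(\theta)$ be the martingale that Lemma 6 gives for $\pi(\theta)$ and $\lambda_j$. Define the nonnegative martingales

$$
W_s(\theta)=\frac1p\sum_{j=0}^J\rho^jM^j_s(\theta),\qquad Z_s=\operatorname{avg}_\theta W_s(\theta).
$$

We have $Z_0\le2$. By (2) and item 2 of Lemma 6, $Z_s-Z_{s-1}\le2$. Let $\kappa$ be the first $s$ with $Z_s\ge4$, or $S$ if there is none. Then $Z_s\le6$ for all $s\le\kappa$. Set

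$$
\varphi(\theta)=\frac{W_\kappa(\theta)+7-Z_\kappa}7 .
$$

This is positive, and its average over $\theta$ is $1$.

*The rigging inequality.* Fix $\theta$, $s$ and the log $\mathcal L_s$. If $s\ge\kappa$, then $\varphi=\varphi_s$ and there is nothing to prove. Otherwise, optional stopping gives

$$
V:=7\varphi_s=W_s+7-Z_s\ \ge\ W_s+1 .
$$

Let $i$ be the largest index in $\{0,\dots,J\}$ with $g^i\le V$. Split $7\varphi$ into two nonnegative parts:

$$
X=7-Z_\kappa+\frac1p\sum_{j\le i}\rho^jM^j_\kappa,\qquad X'=\frac1p\sum_{j>i}\rho^jM^j_\kappa .
$$

By (5), item 1 of Lemma 6, and $g\ge2$,

$$
X\ \le\ 7+2\sum_{j\le i}g^{j+1}\ \le\ 7+4g^{i+1}\ \le\ 8gV .
$$

Hence $(7\varphi-8gV)_+\le X'$, and it remains to show that $\mathbb E[X'\mid\mathcal L_s]\le2\rho V$.

If $i=J$, then $X'=0$. If $i<J$, then $\rho^iM^i_s/p\le V<g^{i+1}$, so $M^i_s<\lambda_i$ by (5). Item 3 of Lemma 6 gives $M^j_s\le M^i_s$ for all $j>i$. By optional stopping,

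$$
\mathbb E[X'\mid\mathcal L_s]=\frac1p\sum_{j>i}\rho^jM^j_s\ \le\ 2\rho\cdot\frac{\rho^iM^i_s}p\ \le\ 2\rho V .
$$

Thus $\varphi$ is an $(8g,2g/n)$-rigging.

*The yield.* Ville's inequality states that a nonnegative martingale starting at $z$ reaches $c$ with probability at most $z/c$. So with probability at least $1/2$, $Z$ stays below $4$, and then $\kappa=S$. On this event, item 1 of Lemma 6 shows that every $\theta$ with $\pi_S(\theta)=1$ satisfies

$$
\varphi(\theta)\ \ge\ \frac{\rho^J\min\{1,\lambda_J\}}{7p}.
$$

By (2), these $\theta$ form a fraction $p$ of all shifts. The yield is therefore at least

$$
\tfrac1{14}\,\rho^J\min\{1,\lambda_J\}=\tfrac1{14}\min\{(g/n)^J,\ pg^{J+1}\}. \qquad ∎
$$
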